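# General Transportability – A Short Proof of Completeness by Inclusion–Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem of data fusion is to decide whether a causal effect in one population is determined by observations and experiments gathered in several. Lee, Correa, and Bareinboim (2020) characterized the conditional effects for which this is so, gave a complete algorithm, and deduced that *do*-calculus is complete for the task. In this paper, we give a short proof of these results that relies on no earlier non-identifiability theorem. Specifically, we perturb a model of independent fair coins by one term for each union of hedges, with alternating signs. By inclusion–exclusion, the perturbation vanishes from every available distribution but survives in the target. One more bit per variable makes it visible in the conditional query. The counterexamples are strictly positive, and each observed variable takes at most four values.

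## 1 Introduction

Evidence about an intervention is seldom collected in the population where it will be applied. One study may randomize a drug and another a diet, in different hospitals, while a physician needs their joint effect on a subgroup of patients in a third. A formula can show that such an effect follows from the data. To show that no formula exists, one must build two models that agree on all the studies at once and disagree on the effect. Building them is the hard part of a completeness theorem.

For a single observational distribution, completeness was established by Shpitser and Pearl (2006a; 2006b) and Huang and Valtorta (2006), following Tian and Pearl (2002). Later work admitted several domains (Bareinboim and Pearl 2014) and arbitrary collections of experiments (Lee, Correa, and Bareinboim 2019). Lee, Correa, and Bareinboim (2020), henceforth LCB, combined these settings with conditional queries under the name *g-transportability*. Their proof adapts the thicket models of the 2019 paper, in which a variable carries a bit for each hedgelet containing it. It then extends these models along directed paths, and again along a backdoor path.

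Kivva et al. (2022) observed that the thicket models are not positive, although soundness requires positivity, and they reproved the unconditional single-domain theorem. Kivva, Etesami, and Kiyavash (2023) derived the conditional single-domain theorem from that result through two cases, the second with three subcases. These papers and LCB are the closest earlier work. General operations for extending a given counterexample are studied by Karvanen (2026).

We treat conditioning, arbitrary experiments, and heterogeneous domains with one construction. Our contributions are the following. (1) We give an explicit binary model that is biased under exactly those interventions from which a given C-component can be identified. (2) We use it to prove LCB's characterization of conditional g-transportability by comparing the probabilities of two configurations. (3) We recover LCB's s-thicket criterion, the soundness and completeness of their algorithm, and the completeness of *do*-calculus.

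Several ingredients are borrowed:

- The componentwise criterion appears, for one domain, in Kivva et al. (2022). Its formulation as hitting all hedges follows Akbari, Etesami, and Kiyavash (2022).
- Parity cancellation on one hedge is due to Shpitser and Pearl (2006b). Evans (2018) uses small perturbations of the uniform distribution along bidirected-connected sets.
- Lemma 4 is a form of moralization (Lauritzen et al. 1990). Collecting local tests through AND gates is familiar from Cooper (1990).

To our knowledge, the alternating sum over unions of hedges and its combination with these tests are new.

### 1.1 Preliminaries

We follow LCB's notation. A causal diagram $\mathcal G$ is an acyclic graph with directed and bidirected edges on a set $\mathbf V$ of $n$ observed variables. The sets $Pa(\cdot)$ and $An(\cdot)$ of parents and ancestors include their argument. We write $\mathcal G[\mathbf A]$ for an induced subgraph and $\mathcal G\setminus\mathbf X$ for $\mathcal G[\mathbf V\setminus\mathbf X]$. The graphs $\mathcal G_{\overline{\mathbf X}}$ and $\mathcal G_{\underline{\mathbf X}}$ omit the edges into and out of $\mathbf X$, respectively.

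A nonempty set $\mathbf A$ is *C-connected* if the bidirected edges of $\mathcal G[\mathbf A]$ connect it. The maximal C-connected subsets of $\mathbf A$ are its *C-components*, and they form the partition $\mathcal C(\mathcal G[\mathbf A])$. A path is *active* given a set if its non-colliders lie outside the set and its colliders are ancestors of the set. A *backdoor path* from $W$ begins with an arrowhead at $W$.

A structural causal model (SCM) for $\mathcal G$ computes each observed variable from its parents and from some of a collection of independent exogenous variables. Two mechanisms may share an exogenous variable only if a bidirected edge joins their vertices. As in LCB's counterexamples, a mechanism may ignore arguments, and the finite state spaces of the observed variables are not fixed in advance.

Models are *positive*: $P(\mathbf v)>0$ for all $\mathbf v$. Then $P_{\mathbf z}(\mathbf v\setminus\mathbf z)\ge P(\mathbf v)>0$, so the conditional probabilities below are defined. Our non-transportability conclusions hold a fortiori if non-positive models are also admitted.

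## 2 Towards a Componentwise Criterion

In this section, we state the problem and recall the known tools for deriving formulas.

There are domains $\pi^1,\dots,\pi^k$, each with an SCM for $\mathcal G$, and the target is $\pi^*=\pi^1$. Sets $\Delta^i\subseteq\mathbf V$, with $\Delta^1=\emptyset$, record where the domains may differ. For $V\notin\Delta^i$, the mechanism of $V$ and the law of its exogenous arguments are the same in $\pi^i$ as in $\pi^*$. The *selection diagram* marks each possible difference by a selection variable pointing to $V$.

Each domain also has a collection $\mathbb Z^i$ of subsets of $\mathbf V$. We call $(i,\mathbf Z)$ an *available experiment* if $\mathbf Z\in\mathbb Z^i$. It provides $P^i_{\mathbf z}(\mathbf v\setminus\mathbf z)$ for all values $\mathbf z$, and $\mathbf Z=\emptyset$ stands for observation.

**Definition 1** (g-Transportability; LCB). For disjoint $\mathbf X,\mathbf Y,\mathbf W\subseteq\mathbf V$, the query $P^*_{\mathbf x}(\mathbf y\mid\mathbf w)$ is *g-transportable* if any two such collections of SCMs that agree on all available experiments also agree on the query, for all $\mathbf x,\mathbf y,\mathbf w$.

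Write $Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)$, with a superscript for the domain when needed. Fix a topological order, and let $\mathbf A_{<V}$ be the members of $\mathbf A$ that precede $V$. The following identities are due to Tian and Pearl (2002) and Tian (2002). Appendix A.1 derives them by *do*-calculus.

**Lemma 1.**

(a) *If $V\in\mathbf A$ has no child in $\mathbf A$, then $Q[\mathbf A\setminus\{V\}]=\sum_v Q[\mathbf A]$.*

(b) *If $\mathbf B\in\mathcal C(\mathcal G[\mathbf A])$, then $Q[\mathbf B]=\prod_{V\in\mathbf B}Q[\mathbf A](v\mid\mathbf a_{<V})$. Consequently, $Q[\mathbf A]=\prod_{\mathbf B\in\mathcal C(\mathcal G[\mathbf A])}Q[\mathbf B]$.*

Throughout, let $\mathbf D=An(\mathbf Y\cup\mathbf W)_{\mathcal G\setminus\mathbf X}$. Sum the variables outside $\mathbf D$ out of $Q^*[\mathbf V\setminus\mathbf X]$ in reverse topological order. Lemma 1 then gives

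$$P^*_{\mathbf x}(\mathbf y,\mathbf w)=\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf w)}\ \prod_{\mathbf C\in\mathcal C(\mathcal G[\mathbf D])}Q^*[\mathbf C].\tag{1}$$

The obstacle to computing a factor is a hedge (Shpitser and Pearl 2006b), of which we need only the vertex set.

**Definition 2** (Hedge, Exposing, Supplying). Let $\mathbf C$ be C-connected.

- A *hedge over* $\mathbf C$ is a C-connected set $\mathbf F\supsetneq\mathbf C$ such that every vertex of $\mathbf F\setminus\mathbf C$ has a child in $\mathbf F$.
- A set $\mathbf Z$ *exposes* $\mathbf C$ if it is disjoint from $\mathbf C$ and meets every hedge over $\mathbf C$.
- An experiment $(i,\mathbf Z)$ *supplies* $\mathbf C$ if $\mathbf Z$ exposes $\mathbf C$ and $\Delta^i\cap\mathbf C=\emptyset$.

For example, let $\mathcal G$ have the edges $X_j\to Y$ and $X_j\leftrightarrow Y$ for $j=1,2$. The minimal hedges over $\{Y\}$ are $\{X_1,Y\}$ and $\{X_2,Y\}$, so only $\{X_1,X_2\}$ exposes $\{Y\}$.

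**Lemma 2.** *If $(i,\mathbf Z)$ supplies $\mathbf C$, then $Q^*[\mathbf C]$ can be derived from this experiment by do-calculus.*

*Proof.* Start from $\mathbf A=\mathbf V\setminus\mathbf Z$, for which $Q^i[\mathbf A]$ is given. No subset of $\mathbf V\setminus\mathbf Z$ is a hedge over $\mathbf C$. So while $\mathbf A\supsetneq\mathbf C$, either some vertex of $\mathbf A\setminus\mathbf C$ has no child in $\mathbf A$, or $\mathbf A$ is not C-connected. Accordingly, delete that vertex or pass to the C-component containing $\mathbf C$. Lemma 1 computes the new $Q^i[\mathbf A]$, and the process ends at $\mathbf A=\mathbf C$.

Finally, $Q^i[\mathbf C]=Q^*[\mathbf C]$, since this factor involves only the mechanisms of $\mathbf C$ and their exogenous arguments. In the selection diagram this step is Rule 1, because the selection variables of $\pi^i$ point only to intervened vertices. □

## 3 A Graphical Criterion and Its Counterexamples

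We now show that Eq. (1) and Lemma 2 exhaust what can be transported. Following LCB, call a query *conditionally minimal* if every $W\in\mathbf W$ has a backdoor path to $\mathbf Y$ in $\mathcal G\setminus\mathbf X$ that is active given $\mathbf W\setminus\{W\}$. Unconditional queries qualify vacuously, and Rule 2 brings every query into this form (Sec. 4).

**Theorem 1.** *For a conditionally minimal query, the following are equivalent:*

(i) *$P^*_{\mathbf x}(\mathbf y\mid\mathbf w)$ is g-transportable;*

(ii) *$P^*_{\mathbf x}(\mathbf y,\mathbf w)$ is g-transportable;*

(iii) *every $\mathbf C\in\mathcal C(\mathcal G[\mathbf D])$ is supplied by some available experiment.*

*If* (iii) *fails, the failure of* (i) *is witnessed by positive models in which each observed variable has at most four values.*

The equivalence of (i) and (ii) is LCB's Theorem 1. Their Theorem 2, that (i) fails whenever $P^*_{\mathbf x}(\mathbf w)$ is not g-transportable, follows by marginalizing in (ii).

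Eq. (1) and Lemma 2 give (iii)⇒(ii), and (ii)⇒(i) is the definition of conditional probability. The rest of this section proves (i)⇒(iii).

### 3.1 Hiding the Factor of a C-component

A *sign* is a variable with values $\pm1$. Fix a C-connected set $\mathbf C$ and a vertex $R\in\mathbf C$. Let $\mathbf L$ be a set of independent fair exogenous signs, each attached to a bidirected edge. Let $\theta$ be a function, with values in $[-1,1]$, of the signs of the proper parents of $R$ and of the members of $\mathbf L$ on edges at $R$. The case $\mathbf L=\emptyset$, $\theta=1$ already shows the idea.

**Lemma 3.** *There are a constant $\delta\in(0,1)$ and a positive SCM $\mathcal N(\theta)$, in which each $V\in\mathbf V$ is a sign $b_V$, such that for every intervention $do(\mathbf z)$,*

$$P_{\mathbf z}(b_{\mathbf V\setminus\mathbf Z}\mid b_{\mathbf L})=2^{-|\mathbf V\setminus\mathbf Z|}\Big(1+\mathbf 1[\mathbf Z\text{ exposes }\mathbf C]\;\delta\,\theta\prod_{V\in\mathbf C}b_V\Big).\tag{2}$$

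*If the mechanism of one vertex of $\mathbf C$ is replaced by a fair coin, the right side becomes $2^{-|\mathbf V\setminus\mathbf Z|}$ for every $\mathbf Z$.*

*Proof.* Let $\mathbf F_1,\dots,\mathbf F_m$ be the minimal hedges over $\mathbf C$, where $m$ may be $0$. For $J\subseteq\{1,\dots,m\}$, put

$$\mathbf F_J=\mathbf C\cup\bigcup_{j\in J}\mathbf F_j .$$

This set is C-connected, and each of its vertices outside $\mathbf C$ has a child in it. We can therefore make two choices for each $J$.

First, choose a bidirected spanning tree of $\mathbf F_J$, and put a fresh independent fair exogenous sign on each of its edges. Let $t_{J,V}$ be the product of these signs over the tree edges at $V$. For $\mathbf A\subseteq\mathbf F_J$, the product $\prod_{V\in\mathbf A}t_{J,V}$ retains exactly the edges with one endpoint in $\mathbf A$. Hence

$$\mathbb E\prod_{V\in\mathbf A}t_{J,V}=\begin{cases}1&\text{if }\mathbf A=\emptyset\text{ or }\mathbf A=\mathbf F_J,\\0&\text{otherwise.}\end{cases}\tag{3}$$

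Second, assign each vertex of $\mathbf F_J\setminus\mathbf C$ to one of its children in $\mathbf F_J$. Let $p_{J,V}$ be the product of the signs of the vertices assigned to $V$. Then

$$\prod_{V\in\mathbf F_J}p_{J,V}\,b_V=\prod_{V\in\mathbf C}b_V,\tag{4}$$

because each sign of $\mathbf F_J\setminus\mathbf C$ occurs twice on the left.

Let $\varepsilon=2^{-m-1}$ and $\delta=\varepsilon^n$. Set $c_{J,V}=\varepsilon$ for $V\ne R$, and $c_{J,R}=(-1)^{|J|}\varepsilon^{\,n+1-|\mathbf F_J|}\,\theta$. Thus

$$|c_{J,V}|\le\varepsilon,\qquad\prod_{V\in\mathbf F_J}c_{J,V}=(-1)^{|J|}\delta\,\theta.\tag{5}$$

Using private noise, let each $V$ take the value $b_V$ with probability

$$\frac12\Big(1+\sum_{J:\,V\in\mathbf F_J}c_{J,V}\,t_{J,V}\,p_{J,V}\,b_V\Big).\tag{6}$$

The two probabilities sum to one and are at least $1/4$. They depend only on the parents of $V$ and on exogenous signs on edges at $V$. So (6) defines a positive SCM for $\mathcal G$.

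The left side of (2) is the product of (6) over $V\notin\mathbf Z$, averaged over the tree signs. Expand the product, so that each $V\notin\mathbf Z$ picks either the term $1$ or one index $J$. Different trees carry independent signs. By (3), a term survives averaging only if each $J$ is picked by all of $\mathbf F_J$ or by no vertex. All the sets $\mathbf F_J$ contain $R$, so at most one $J$ is picked.

Besides the constant term, there is thus one surviving term for each $J$ with $\mathbf F_J\cap\mathbf Z=\emptyset$. By (4) and (5), it equals $(-1)^{|J|}\delta\,\theta\prod_{V\in\mathbf C}b_V$, up to the common factor $2^{-|\mathbf V\setminus\mathbf Z|}$. Now (2) follows from

$$\sum_J(-1)^{|J|}\mathbf 1[\mathbf F_J\cap\mathbf Z=\emptyset]
=\mathbf 1[\mathbf C\cap\mathbf Z=\emptyset]\prod_{j=1}^m\big(1-\mathbf 1[\mathbf F_j\cap\mathbf Z=\emptyset]\big)
=\mathbf 1[\mathbf Z\text{ exposes }\mathbf C].$$

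If a vertex of $\mathbf C$ is a fair coin, it can pick no $J$, and only the constant term survives. □

In the example of Sec. 2, with $\theta=1$ and tree signs $u_j,u'_j$ on $X_j\leftrightarrow Y$, the model is

$$\begin{aligned}
P(x_j\mid\mathbf u)&=\tfrac12\big[1+\varepsilon x_j(u_j+u'_j)\big],\\
P(y\mid\mathbf x,\mathbf u)&=\tfrac12\big[1+y(\varepsilon^3-\varepsilon^2x_1u_1-\varepsilon^2x_2u_2+\varepsilon x_1x_2u'_1u'_2)\big].
\end{aligned}$$

The mean of $Y$ is $\varepsilon^3(1-1-1+1)=0$ under observation and $\varepsilon^3(1-1)=0$ under either single intervention. Under the joint intervention it is $\varepsilon^3$.

### 3.2 Revealing the Factor in a Conditional Distribution

It remains to keep the bias in (2) from being summed out or cancelled by conditioning. Let $\mathcal H$ be the DAG obtained from $\mathcal G[\mathbf D]$ by replacing each bidirected edge with a latent common parent. Let $\mathbf L$ be the set of these latent nodes. The *family* of $V\in\mathbf D$ is $Pa(V)_{\mathcal H}$, which includes $V$.

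**Lemma 4.** *Let the query be conditionally minimal, and let $\emptyset\ne\mathbf C\subseteq\mathbf D$. There is a sequence $K_0,\dots,K_r$ of nodes of $\mathcal H$ outside $\mathbf W$ such that $K_0$ is its only term in $Pa(\mathbf C)_{\mathcal H}$, consecutive terms lie in a common family, and $K_r\in\mathbf Y$.*

*Proof.* From a vertex of $\mathbf C$, follow a directed path in $\mathcal G[\mathbf D]$, possibly of length zero, until it first meets $\mathbf Y\cup\mathbf W$. If it stops at $W\in\mathbf W$, continue along the active backdoor path from $W$ to $\mathbf Y$. Each vertex of that path is an ancestor of an endpoint or of a collider, so it lies in $\mathbf D$.

This gives a walk in $\mathcal H$ from $\mathbf C$ to $\mathbf Y$. At each visit to $\mathbf W$, the adjacent edges of the walk point into the visited vertex. Its neighbors on the walk are therefore its parents, and they are not in $\mathbf W$.

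Delete all visits to $\mathbf W$. The remaining sequence starts in $Pa(\mathbf C)_{\mathcal H}$, ends in $\mathbf Y$, and has consecutive terms in a common family. Discard everything before its last term in $Pa(\mathbf C)_{\mathcal H}$. □

*Proof of Theorem 1,* (i)⇒(iii). Suppose that no available experiment supplies $\mathbf C\in\mathcal C(\mathcal G[\mathbf D])$. Observe that $\mathbf X$ exposes $\mathbf C$. Indeed, a hedge over $\mathbf C$ that avoided $\mathbf X$ would consist of ancestors of $\mathbf C$ in $\mathcal G\setminus\mathbf X$. It would then be a C-connected subset of $\mathbf D$ strictly containing the C-component $\mathbf C$.

Take $\mathbf K=\{K_0,\dots,K_r\}$ from Lemma 4, and choose $R\in\mathbf C$ whose family contains $K_0$. Put $\theta=1$ if $K_0\in\mathbf C$, and $\theta=b_{K_0}$ otherwise. In both cases,

$$\chi:=\theta\prod_{V\in\mathbf C}b_V=\prod_{N\in\mathbf C\cup\{K_0\}}b_N$$

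contains exactly one sign from $\mathbf K$.

**Signs.** We build two collections of models. In $\mathcal M_1$ the signs follow $\mathcal N(\theta)$, and in $\mathcal M_2$ they follow $\mathcal N(0)$. The only exception is in domains with $\Delta^i\cap\mathbf C\ne\emptyset$, where one vertex of $\Delta^i\cap\mathbf C$ uses a fair coin instead. Both collections respect the sets $\Delta^i$.

By Lemma 3, under every available experiment the non-intervened signs, including those of $\mathbf L$, are independent and fair in both collections. Under $do(\mathbf x)$ in the target, the signs of the $h$ nodes of $\mathcal H$ have the law

$$2^{-h}(1+\delta\chi)\ \text{ in }\mathcal M_1,\qquad 2^{-h}\ \text{ in }\mathcal M_2.\tag{7}$$

**Flags.** Say that $V\in\mathbf D$ *passes* if, within its family, the signs of the nodes in $\mathbf K$ are all equal and the other signs are all $+1$. Give each $V\in\mathbf D$ a second coordinate, its *flag*,

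$$\phi_V=\Big(\mathbf 1[V\text{ passes}]\ \wedge\bigwedge_{V'\in\mathbf D:\ V'\to V}\phi_{V'}\Big)\oplus\xi_V .$$

Here $\oplus$ is exclusive-or, and $\xi_V$ is a private bit that equals $1$ with probability $\eta$. The flag uses only information available to the mechanism of $V$. For $0<\eta<1$ all the models are positive, and each observed variable has at most four values.

Signs do not depend on flags, and the rule for flags is the same in every domain of both collections. Since the joint laws of the signs agree, $\mathcal M_1$ and $\mathcal M_2$ agree on every available experiment, for every $\eta$.

**The query.** Consider the target under any $do(\mathbf x)$, first with $\eta=0$. Every vertex of $\mathbf D$ has a directed path to $\mathbf Y\cup\mathbf W$ inside $\mathbf D$. So the flags of $\mathbf Y\cup\mathbf W$ are all $1$ exactly when every vertex of $\mathbf D$ passes.

Every node of $\mathcal H$ lies in some family, and consecutive terms of $K_0,\dots,K_r$ share one. Hence all vertices pass for exactly two assignments of signs to $\mathcal H$:

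- $\sigma^+$, which is $+1$ everywhere;
- $\sigma^-$, which is $-1$ on $\mathbf K$ and $+1$ elsewhere.

They agree on $\mathbf W$, differ at $K_r\in\mathbf Y$, and satisfy $\chi(\sigma^\pm)=\pm1$.

Let $(\mathbf y^\pm,\mathbf w)$ be the values of $(\mathbf Y,\mathbf W)$ with signs taken from $\sigma^\pm$ and all flags equal to $1$. The event $(\mathbf y^\pm,\mathbf w)$ is then exactly the event that the signs of $\mathcal H$ are $\sigma^\pm$, whose probability is given by (7). For general $\eta$, the probabilities $P^*_{\mathbf x}(\mathbf y^\pm,\mathbf w)$ are polynomials in $\eta$. Therefore, as $\eta\to0$,

$$\frac{P^*_{\mathbf x}(\mathbf y^+\mid\mathbf w)}{P^*_{\mathbf x}(\mathbf y^-\mid\mathbf w)}=\frac{P^*_{\mathbf x}(\mathbf y^+,\mathbf w)}{P^*_{\mathbf x}(\mathbf y^-,\mathbf w)}\longrightarrow\begin{cases}(1+\delta)/(1-\delta)&\text{in }\mathcal M_1,\\1&\text{in }\mathcal M_2.\end{cases}$$

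For small $\eta>0$ the two collections disagree on the query, so (i) fails. □

LCB express the unconditional criterion through s-thickets. Appendix A.2 recalls the definition and checks that the existence of one is a restatement of the failure of (iii). This gives their Corollary 1.

**Corollary 1.** *The effect $P^*_{\mathbf x}(\mathbf y)$ is g-transportable exactly when no s-thicket is formed for it.*

## 4 Soundness and Completeness of the Algorithm

Algorithm 1 is a non-recursive version of LCB's algorithm GTR.

**Algorithm 1.**

1. While some $W\in\mathbf W$ satisfies $(W\perp\!\!\!\perp\mathbf Y\mid\mathbf W\setminus\{W\})$ in $(\mathcal G\setminus\mathbf X)_{\underline W}$, move $W$ from $\mathbf W$ to $\mathbf X$.
2. Compute $\mathbf D$. For each $\mathbf C\in\mathcal C(\mathcal G[\mathbf D])$, try the shrinking process of Lemma 2 on each available $(i,\mathbf Z)$ with $(\Delta^i\cup\mathbf Z)\cap\mathbf C=\emptyset$. If no attempt reaches $\mathbf C$, return FAIL.
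3. Substitute the resulting factors into Eq. (1), and return it normalized over $\mathbf y$.

With $e\ge1$ available experiments, there are $O(n^2)$ separation tests and $O(n^2e)$ shrinking steps. Each takes $O(n^2)$ graph operations, which gives LCB's bound $O(n^4e)$.

**Theorem 2.** *Algorithm 1 and GTR return a correct formula when the query is g-transportable, and fail otherwise.*

*Proof.* Each move in Step 1 is an instance of Rule 2, so it preserves the value of the query in every model. When no move remains, each $W\in\mathbf W$ has an active path to $\mathbf Y$ in $(\mathcal G\setminus\mathbf X)_{\underline W}$. This is an active backdoor path in $\mathcal G\setminus\mathbf X$, so the query is now conditionally minimal.

A returned formula is correct by Lemma 1, the equality $Q^i[\mathbf C]=Q^*[\mathbf C]$, and Eq. (1). If the algorithm fails at $\mathbf C$, then by Lemma 2 no available experiment supplies $\mathbf C$. By Theorem 1, the query is not g-transportable. Appendix A.3 checks that the same argument applies to GTR as published. □

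**Corollary 2.** *Every g-transportable conditional effect can be derived from the available experiments by do-calculus and the rules of probability.*

*Proof.* Algorithm 1 succeeds on such an effect, and each of its steps is a derivation of this kind. □

## 5 Conclusions

We reproved the completeness results for g-transportability from one explicit construction. An alternating sum hides a C-component from every experiment that does not supply it (Lemma 3), and local tests reduce the conditional query to the odds of two configurations (Thm. 1). The s-thicket criterion and the completeness of GTR and of *do*-calculus follow (Cor. 1, Thm. 2, Cor. 2). The exogenous variables of the counterexamples may have many values, but the observed variables need only four, whatever the diagram and the experiments.

As in LCB, every experiment is assumed to record all non-intervened variables. Without that assumption, *do*-calculus is not complete (Kivva, Novik, and Kiyavash 2026).

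## A Appendices

### A.1 Derivation of Lemma 1

The rules of *do*-calculus (Pearl 1995) give the following equalities whenever $(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf X,\mathbf W)$ holds in the indicated graph.

- Rule 1, in $\mathcal G_{\overline{\mathbf X}}$: $P_{\mathbf x}(\mathbf y\mid\mathbf z,\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf w)$.
- Rule 2, in $\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}$: $P_{\mathbf x,\mathbf z}(\mathbf y\mid\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf z,\mathbf w)$.
- Rule 3, in $\mathcal G_{\overline{\mathbf X\cup\mathbf Z'}}$ with $\mathbf Z'=\mathbf Z\setminus An(\mathbf W)_{\mathcal G_{\overline{\mathbf X}}}$: $P_{\mathbf x,\mathbf z}(\mathbf y\mid\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf w)$.

*Proof of Lemma 1.* (a) Deleting the edges into $V$ and into $\mathbf V\setminus\mathbf A$ isolates $V$. So Rule 3 adds $do(v)$ to $\sum_vQ[\mathbf A]$.

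(b) Fix $V\in\mathbf B$. Put $\mathbf A_{\le V}=\mathbf A_{<V}\cup\{V\}$, define $\mathbf B_{\le V}$ likewise, and let $\mathbf N=\mathbf A_{<V}\setminus\mathbf B$. Then

$$Q[\mathbf A](v\mid\mathbf a_{<V})=Q[\mathbf A_{\le V}](v\mid\mathbf a_{<V})=Q[\mathbf B_{\le V}](v\mid\mathbf b_{<V})=Q[\mathbf B](v\mid\mathbf b_{<V}).$$

The outer equalities follow from (a). The middle one is Rule 2 for $\mathbf N$. Indeed, in $\mathcal G[\mathbf A_{\le V}]_{\underline{\mathbf N}}$, a path from $V$ to $\mathbf N$ must leave $\mathbf B$ along a directed edge whose tail lies in $\mathbf B_{<V}$. That tail is a conditioned non-collider, so the path is blocked. The chain rule now gives both assertions. □

### A.2 Translation to s-Thickets

In LCB's terminology, an *$\mathbf R$-rooted C-forest* is a subgraph whose bidirected edges form a spanning tree, in which the vertices of $\mathbf R$ have no child and every other vertex has exactly one.

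An *s-thicket* with root set $\mathbf R\ne\emptyset$ is a subgraph, minimal for this root set, that consists of the following:

- a bidirected spanning tree on $\mathbf R$;
- for each available $(i,\mathbf Z)$ with $(\Delta^i\cup\mathbf Z)\cap\mathbf R=\emptyset$, an $\mathbf R$-rooted C-forest $\mathcal F$ that strictly contains this tree and avoids $\mathbf Z$.

The first item makes explicit that the root set is C-connected, as it is for the thickets of Lee, Correa, and Bareinboim (2019).

Each C-component $\mathbf T$ of $\mathcal F\setminus\mathbf R$ determines a *hedgelet*, whose vertices are $\mathbf R$, $\mathbf T$, and the descendants of $\mathbf T$ in $\mathcal F$. The s-thicket is *formed for* $P^*_{\mathbf x}(\mathbf y)$ if $\mathbf R\subseteq\mathbf D=An(\mathbf Y)_{\mathcal G\setminus\mathbf X}$ and every hedgelet meets $\mathbf X$.

*Proof of Corollary 1.* We apply Theorem 1 with $\mathbf W=\emptyset$.

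Suppose an s-thicket is formed for the effect. Let $\mathbf C\in\mathcal C(\mathcal G[\mathbf D])$ contain $\mathbf R$, and take any available $(i,\mathbf Z)$ with $(\Delta^i\cup\mathbf Z)\cap\mathbf C=\emptyset$. Its forest avoids $\mathbf Z$ and meets $\mathbf X$, so it is not contained in $\mathbf C$. The vertices of the forest together with $\mathbf C$ therefore form a hedge over $\mathbf C$ that avoids $\mathbf Z$. Hence no available experiment supplies $\mathbf C$.

Conversely, suppose that no available experiment supplies $\mathbf C\in\mathcal C(\mathcal G[\mathbf D])$. Put $\mathbf R=\mathbf C$ and fix a bidirected spanning tree on it. Each available $(i,\mathbf Z)$ with $(\Delta^i\cup\mathbf Z)\cap\mathbf C=\emptyset$ has a hedge $\mathbf F$ over $\mathbf C$ that avoids $\mathbf Z$. Extend the tree to span $\mathbf F$, and keep one edge from each vertex of $\mathbf F\setminus\mathbf C$ to a child in $\mathbf F$. These are the required forests, and a minimal union of such forests with the tree is an s-thicket.

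Suppose the hedgelet of some $\mathbf T$ avoided $\mathbf X$. Following children from $\mathbf T$ would lead to $\mathbf C$ without meeting $\mathbf X$, so $\mathbf T\subseteq\mathbf D$. But the spanning tree joins $\mathbf T$ to $\mathbf C$, contradicting the maximality of $\mathbf C$. So the s-thicket is formed for the effect. □

### A.3 The Recursive Algorithm GTR

Line numbers refer to LCB's Algorithm 1. Line 2 is our Step 1, and Line 3 normalizes the output of the subroutine GTRU on $P^*_{\mathbf x}(\mathbf y,\mathbf w)$. Line 5 is an optional early return, valid by Rules 1 and 3. Lines 6 and 7 discard the non-ancestors of the outcomes and intervene on the remaining variables outside $\mathbf D$, both by Lemma 1(a). Line 8 is Eq. (1).

In a call that reaches Line 9, the non-intervened variables therefore form one $\mathbf C\in\mathcal C(\mathcal G[\mathbf D])$, and all of them are ancestors in $\mathcal G[\mathbf C]$ of that call's outcomes. The tests of Line 9 then say exactly that $(\Delta^i\cup\mathbf Z)\cap\mathbf C=\emptyset$.

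For each experiment that meets this condition, Line 10 runs the ID algorithm of Shpitser and Pearl (2006b) on the current graph with $\mathbf Z$ removed. On such an input, ID only discards non-ancestors of the outcomes or passes to the C-component containing $\mathbf C$. These are the steps of Lemma 2. If it reaches $\mathbf C$, it returns the required marginal of $Q^i[\mathbf C]=Q^*[\mathbf C]$. It fails only at a C-connected set that strictly contains $\mathbf C$ and consists of ancestors, within that set, of the outcomes. Such a set is a hedge over $\mathbf C$ avoiding $\mathbf Z$.

Thus every returned formula is correct, and Line 11 (FAIL) is reached only if no available experiment supplies $\mathbf C$. By Theorem 1, both GTRU and GTR are sound and complete. These are LCB's Theorem 3 and Corollary 2.
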